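# Exact displacement of the optimal resource allocation under replacements in open multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the solution of a resource allocation problem moves when agents are replaced. The $n$ agents have equal weights, and their costs on $\mathbb R^d$ are smooth and strongly convex, with condition number $\kappa>1$ and minimizers in the unit ball. For $n\ge3$, we determine exactly the largest squared displacement caused by one replacement, in every dimension and for every budget $b$. For $d\ge3$, we also obtain it for any number of simultaneous replacements. For $\|b\|\le1$, this proves a conjecture of Monnoyer de Galland, Vizuete, Hendrickx, Frasca and Panteley. At $\|b\|=1$, however, the constants they plot are valid only for $d=1$: for $d\ge2$, their constant $c_1=1$ must be lowered to $0.788\ldots$ We then consider successive replacements of uniformly random agents, with worst-case incoming costs. If $\kappa\ge2$, and if $d\ge2$ or $n\ge\kappa$, the long-run mean squared displacement is of order $(1+\|b\|/n)^2\,\kappa\min\{d,n,1+\kappa/n\}$.

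## I. Introduction

A group of $n\ge2$ agents with costs $f_i:\mathbb R^d\to\mathbb R$ shares a budget $b\in\mathbb R^d$ by solving

$$\min_x\ \sum_{i=1}^nf_i(x_i)\qquad\text{subject to}\qquad\sum_{i=1}^nx_i=b.\tag{1}$$

In an open system, agents are replaced while an algorithm is running. Each replacement moves the solution of (1), and the size of this jump limits what can be guaranteed for any algorithm.

Monnoyer de Galland, Vizuete, Hendrickx, Frasca and Panteley [1] analyzed the Random Coordinate Descent (RCD) algorithm of [2] in this setting. They bounded the squared distance between the minimizers $x^{(1)}$ and $x^{(2)}$ before and after a replacement by $O(n\kappa)$ for $d=1$, and pointed to this step as a source of conservatism. From dimension-free computations with the PESTO toolbox [3], reported for $\|b\|=1$, they conjectured that

$$\|x^{(2)}-x^{(1)}\|^2\le(\kappa+1)^2-\frac{c_1\kappa^3}{n+\kappa+c_2}\tag{2}$$

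for some constants $c_1,c_2$. They plotted the choice $c_1=c_2=1$.

We solve this worst-case problem. Let

$$K:=(\kappa+1)n+(\kappa-1)\|b\|,\qquad\Lambda_q:=\frac{qK^2}{n\,(n+q(\kappa-1))}.\tag{3}$$

The squared displacement caused by $q$ simultaneous replacements is at most $\Lambda_q$, and this value is attained when $q\ge2$ and $d\ge3$ (Theorem 1). For one replacement, we give the exact worst case, except when $n=2$, $d\ge2$ and $\|b\|<1/2$ (Theorems 2 and 3). For $d\geq2$ and $\|b\|\le1$, we deduce exactly which values of $c_1$ are possible in (2). We also determine, within a factor $8$, the best additive term in the convergence theorems of [1].

The worst jump cannot always be repeated, because the replaced agent is random. Theorem 4 gives the order of the largest mean squared jump that can be sustained, for $\kappa\ge2$ and provided that $d\ge2$ or $n\ge\kappa$. This quantity is not monotone in the size of the system. For $b=0$ and large $d$, it is of order $\kappa$ at $n=2$, of order $\kappa^{3/2}$ at $n\approx\sqrt\kappa$, and again of order $\kappa$ for $n\ge\kappa$.

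### A. State of the art

To our knowledge, the best previous bound for one replacement is [4, Proposition 2], which also allows unequal weights. For equal weights and fixed $b$, it is of order $\min\{n\kappa,\kappa^2\}$ and tends to $4(\kappa+1)^2$ as $n\to\infty$, four times the limit in (2). Its tightness is assessed there numerically. The regret of RCD in open systems is studied in [5], and the sensitivity of linear resource sharing problems to arrivals in [6].

For the different problem of minimizing $\sum_if_i(x)$ over a common variable, Hendrickx and Rabbat [7] bounded the effect of one function change. Zamani, Glineur and Hendrickx [8] characterized the possible minimizers of that problem.

From [7] we borrow the use of slightly tilted quadratics in examples, and the comparison with the system deprived of one agent. From [8] we borrow the geometric form of the two-point interpolation condition. Our worst-case upper bounds are weighted sums of such conditions, as is customary in performance estimation [9].

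## II. Problem statement

Norms are Euclidean, and $z_\pm=\max\{\pm z,0\}$. We fix an orthonormal basis $e_0,\dots,e_{d-1}$ with $b=\|b\|e_0$.

### A. Resource allocation problem

A cost is *admissible* if it satisfies the following two assumptions, taken from [1].

**Assumption 1.** The function $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\alpha>1$.

**Assumption 2.** Its minimizer $\mu_i$ satisfies $\|\mu_i\|\le1$ and $f_i(\mu_i)=0$.

Scaling all costs does not change the solution of (1), so we take $\beta=1$. We write

$$c=\frac{\kappa+1}2,\qquad r=\frac{\kappa-1}2,\qquad\text{so that}\quad c-r=1,\quad c+r=c^2-r^2=\kappa.$$

The *demand* of agent $i$ is $g_i=\nabla f_i^*$, where $f_i^*$ is the convex conjugate. By conjugate duality, the admissible demands are exactly the gradients of $1$-strongly convex, $\kappa$-smooth functions with $\|g_i(0)\|\le1$, and $g_i(0)=\mu_i$. A feasible $x$ solves (1) if and only if there is a *price* $\lambda\in\mathbb R^d$ such that $x_i=g_i(\lambda)$ for all $i$.

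The next statement is a variant of [8, Lemma 2.2].

**Proposition 1.** Every admissible demand satisfies

$$\|g(\lambda)-g(\lambda')-c(\lambda-\lambda')\|\le r\|\lambda-\lambda'\|.\tag{4}$$

Given $\lambda,z\in\mathbb R^d$, there is an admissible demand with $g(\lambda)=z$ if and only if

$$\|z-c\lambda\|\le1+r\|\lambda\|.\tag{5}$$

In that case the cost can be chosen quadratic.

*Proof.* Once squared, (4) is the standard inequality $(\kappa+1)\langle\Delta g,\Delta\lambda\rangle\ge\|\Delta g\|^2+\kappa\|\Delta\lambda\|^2$ for the increments of $g$ and $\lambda$. Taking $\lambda'=0$ gives (5).

Conversely, write $z-c\lambda=(1+r\|\lambda\|)u$ with $\|u\|\le1$. There is a symmetric matrix $O$ with $\|O\|\le1$ and $O\lambda=\|\lambda\|u$, namely $\|u\|$ times a reflection or the identity. The demand $g(\xi)=u+(cI+rO)\xi$ is admissible and satisfies $g(\lambda)=z$. ∎

### B. Function replacement

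Let $x^{(1)}$ and $x^{(2)}$ solve (1) for two families of admissible costs that coincide for the first $m=n-q$ agents, where $1\le q\le n$. The *worst-case displacement* $D_q$ is the supremum of $\|x^{(2)}-x^{(1)}\|^2$ over such families.

For successive replacements, we count only replacement events, since algorithm updates do not move the minimizer. At step $k$, a label is drawn uniformly and independently of the past. That agent receives an admissible cost chosen by a possibly randomized rule, which may use the past and the drawn label. Let $x^{*,k}$ be the resulting minimizer. The *mean displacement* is

$$\bar D:=\sup\ \limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|x^{*,k}-x^{*,k-1}\|^2,$$

where the supremum is over all rules and all, possibly random, initial costs.

## III. Worst-case displacement of the minimizer

Let $\lambda^{(1)},\lambda^{(2)}$ be the prices of $x^{(1)},x^{(2)}$. We introduce half-sums and half-differences by

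$$x_i^{(1)}=u_i+y_i,\quad x_i^{(2)}=u_i-y_i,\quad\lambda^{(1)}=\lambda+\delta,\quad\lambda^{(2)}=\lambda-\delta.$$

Then $\sum_iu_i=b$, $\sum_iy_i=0$, and the squared displacement is $4\sum_i\|y_i\|^2$.

For $w>r^2$, completing the square gives

$$(1+r\ell)^2\le\frac w{w-r^2}+w\ell^2,\qquad\text{with equality at }\ell=\frac r{w-r^2}.\tag{6}$$

We square (5), apply (6), and average over the two problems. For every agent, this gives

$$\|u_i-c\lambda\|^2+\|y_i-c\delta\|^2\le\frac w{w-r^2}+w\|\lambda\|^2+w\|\delta\|^2.\tag{7}$$

By (4), the unchanged agents $i\le m$ also satisfy

$$\|y_i-c\delta\|^2\le r^2\|\delta\|^2.\tag{8}$$

### A. Simultaneous replacements

**Theorem 1.** Under Assumptions 1 and 2, $D_q\le\Lambda_q$. Equality holds, with quadratic costs, if $q\ge2$ and $d\ge3$, or if $q$ is even and $d=2$.

*Proof.* Let $P=m+qc=nc-mr$, and note that $P^2-q^2r^2=n(m+q\kappa)$. Define

$$\sigma=\frac{qr}P\in(0,1),\qquad R=\frac{P(nc+r\|b\|)}{n(m+q\kappa)},\qquad t=\frac{R-1}r,\qquad w=r^2+\frac rt.$$

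Since $P/(m+q\kappa)\ge c/\kappa$, we have $R\ge c^2/\kappa=1+r^2/\kappa$. Hence $t\ge r/\kappa$ and $r^2<w\le c^2$. Substitution gives $w/(w-r^2)=R$, $wt=rR$, and

$$(q+m\sigma)r=nc\sigma,\qquad nct-(m+q\sigma)R=\|b\|,\qquad4q(1-\sigma^2)R^2=\Lambda_q.\tag{9}$$

Set $\sigma_i=1$ for replaced agents and $\sigma_i=\sigma$ for the others. Sum (7) with weights $\sigma_i$, and add (8) with weight $1-\sigma$ for each unchanged agent. The left side contains

$$\sum_i\|y_i-c\delta\|^2=\sum_i\|y_i\|^2+nc^2\|\delta\|^2,$$

while the coefficient of $\|\delta\|^2$ on the right is at most $nc^2$. Therefore

$$\sum_i\|y_i\|^2\le(q+m\sigma)(R+w\|\lambda\|^2)-\sum_i\sigma_i\|u_i-c\lambda\|^2.$$

As $\sum_i(u_i-c\lambda)=b-nc\lambda$, the Cauchy–Schwarz inequality bounds the right side by $\varphi(\|\lambda\|)$, where

$$\varphi(\ell)=(q+m\sigma)(R+w\ell^2)-\frac\sigma{m+q\sigma}(nc\ell-\|b\|)^2.$$

By (9), the leading coefficient of $\varphi$ is $-nc\sigma\|b\|/(t(m+q\sigma))\le0$, and $\varphi'(t)=0$. Thus

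$$\varphi(\ell)\le\varphi(t)=q(1-\sigma^2)R^2=\Lambda_q/4.$$

In the stated equality cases, there are $q$ unit vectors $v_i\perp e_0$ with zero sum. Use the price $te_0$ in both problems. Allocate $(ct-R)e_0$ to each unchanged agent, and

$$(ct-\sigma R)e_0\pm R\sqrt{1-\sigma^2}\,v_i$$

to the replaced agents, with one sign for each problem. Both allocations are feasible by (9), and they satisfy (5) with equality. By Proposition 1, they are optimal for suitable quadratic costs. Their squared distance is $\Lambda_q$. ∎

### B. Single replacement with several resources

In the example above, the replaced agents trade only among themselves. A single replaced agent must trade with the others, so the price has to move. For the rest of Section III, let $q=1$, $m=n-1$, and

$$B=m+\|b\|,\qquad P=m+c,\qquad Q=m\kappa+c.$$

For $r^2<w<P^2$, define

$$F(w)=\frac w{w-r^2}+\frac{B^2w}{P^2-w},\qquad H(w)=\frac{F(w)}{Q^2-w}.$$

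Since $Q>P$, the function $H$ is positive and tends to infinity at both ends of the interval. Let $w_*$ be a minimizer of $H$.

**Proposition 2.** If $d\ge2$, there are admissible quadratic costs for which $\|x^{(2)}-x^{(1)}\|^2=4mn\kappa^2H(w_*)$. Moreover, $w_*\le r^2+n\kappa/B$.

*Proof.* Write $w=w_*$, and set

$$t=\frac{BP}{P^2-w},\qquad\tau=\sqrt{H(w)},\qquad\ell=\frac r{w-r^2}.$$

The condition $H'(w)=0$ reads $F'(w)+H(w)=0$, that is, $t^2+\tau^2=\ell^2$.

Give each unchanged agent the demand $g(\xi)=\xi-e_0+(\kappa-1)\langle\xi,e_1\rangle e_1$, and take the prices $te_0\pm\tau e_1$. The budget leaves $(B-mt)e_0\mp m\kappa\tau e_1$ to agent $n$. Since $(B-Pt)^2-wt^2=-B^2w/(P^2-w)$, we have

$$(B-Pt)^2+Q^2\tau^2=-\frac{B^2w}{P^2-w}+F(w)+w\ell^2=(1+r\ell)^2,$$

where the last step is the equality case of (6). So (5) holds, and Proposition 1 provides the two costs of agent $n$. The squared displacement is $m(2\kappa\tau)^2+(2m\kappa\tau)^2=4mn\kappa^2\tau^2$.

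Finally, $\ell\ge t\ge BP/(n(m+\kappa))\ge Bc/(n\kappa)$, whence $w-r^2=r/\ell\le n\kappa/B$. ∎

The same function $H$ yields upper bounds.

**Proposition 3.** Let

$$w_1=\frac{PQ}{2m+1}=c^2+\frac{m^2\kappa}{2m+1}=r^2+\frac{n^2\kappa}{2n-1}.$$

For every $d\ge1$ and every $w\in(r^2,P^2)$ with $w\le w_1$, we have $D_1\le4mn\kappa^2H(w)$.

*Proof.* A bar denotes an average over the unchanged agents. Set $p_i=u_i-\mu_i-c\lambda$ for $i\le m$, and

$$s=r^2\|\delta\|^2-\frac1m\sum_{i\le m}\|y_i-c\delta\|^2,\qquad v=\frac1m\sum_{i\le m}\|y_i-\bar y\|^2.$$

By (8), $s\ge0$. Expanding the squares and using $y_n=-m\bar y$ gives

$$\sum_{i=1}^n\|y_i\|^2=mn\Big(\|\bar y\|^2+\frac vn\Big),\qquad s+v=2c\langle\bar y,\delta\rangle-\kappa\|\delta\|^2-\|\bar y\|^2.\tag{10}$$

We first eliminate $\lambda$. Apply (4) between $0$ and each of the two prices, square, and average over both prices and all $i\le m$. This yields $\|\bar p\|^2\le r^2\|\lambda\|^2+s$. The budget constraint gives

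$$nc\|\lambda\|\le B+m\|\bar p\|+\|u_n-c\lambda\|.$$

We apply Cauchy–Schwarz to these three terms with the weights $(P^2-w)/P$, $mr$ and $w/P$, whose sum is $nc$:

$$nc\|\lambda\|^2\le\frac{PB^2}{P^2-w}+mr\|\lambda\|^2+\frac{ms}r+\frac Pw\|u_n-c\lambda\|^2.$$

Subtract $mr\|\lambda\|^2$, multiply by $w/P$, and add (7) for agent $n$. The result is

$$\|m\bar y+c\delta\|^2-w\|\delta\|^2\le F(w)+\frac{mw}{rP}s.\tag{11}$$

We next eliminate $\delta$. By (10) and a comparison of coefficients, the left side of (11) equals

$$\frac{Q^2-w}{\kappa^2}\|\bar y\|^2+\eta(s+v)+\zeta\|\kappa\delta-\bar y\|^2,\qquad\eta=\frac{cQ-w}{r\kappa},\quad\zeta=\frac{c(c^2+m\kappa-w)}{r\kappa^2}.$$

These coefficients satisfy

$$\zeta\ge0,\qquad\eta\ge\frac{mw}{rP},\qquad\eta\ge\frac{Q^2-w}{n\kappa^2}.$$

The first inequality follows from $w_1\le c^2+m\kappa$. The second is equivalent to $w\le w_1$, because $P+m\kappa=c(2m+1)$. In the third, the left side minus the right side decreases with $w$ and vanishes at $w=c^2+m\kappa$.

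Hence (11) implies $\|\bar y\|^2+v/n\le\kappa^2H(w)$, and (10) gives the claim. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $d\ge2$. If $n\ge3$ or $\|b\|\ge1/2$, then

$$D_1=4n(n-1)\kappa^2\min_{r^2<w<P^2}\ \frac w{Q^2-w}\left(\frac1{w-r^2}+\frac{B^2}{P^2-w}\right),\tag{12}$$

and this value is attained by quadratic costs. For all $n\ge2$ and all $b$,

$$\frac{(n-1)\kappa}{(n-1)\kappa+1}\,\Lambda_1\le D_1\le\frac{n\kappa}{n\kappa+1}\,\Lambda_1.\tag{13}$$

The upper bound in (13) also holds for $d=1$.

*Proof.* If $n\ge3$ or $\|b\|\ge1/2$, then $B\ge2-1/n$. Proposition 2 then gives $w_*\le w_1$, so Propositions 2 and 3 yield (12).

For (13), write

$$F(w)=1-B^2+\frac{r^2}{w-r^2}+\frac{B^2P^2}{P^2-w}.$$

Its minimum is $(P+rB)^2/(P^2-r^2)=\Lambda_1/4$, reached at $w_0=r^2+r(P^2-r^2)/(r+BP)$. This is the value of $w$ used in Theorem 1 for $q=1$, so $w_0\le c^2\le w_1$. We thus have

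$$H(w_*)\ge\frac{\Lambda_1}{4(Q^2-r^2)},\qquad H(w_0)\le\frac{\Lambda_1}{4(Q^2-c^2)}.$$

Since $Q^2-r^2=n\kappa(m\kappa+1)$ and $Q^2-c^2=m\kappa(n\kappa+1)$, Propositions 2 and 3 give (13). ∎

Under the conditions of (12), the dimension-free value computed with PESTO in [1] is therefore already reached in the plane.

### C. Single replacement with one resource

**Theorem 3.** Let Assumptions 1 and 2 hold, let $d=1$, and set $M=K/(n+\kappa-1)$. Then $D_1=\varrho M^2$, where

$$\varrho=\max_{j\in\{0,\dots,n-1\}}\left(1+\frac{\kappa-1}{X_j}-\frac{n\kappa}{X_j^2}\right)\in\Big[1-\frac1n,\,2\Big],\qquad X_j=n+j(\kappa-1).$$

*Proof.* If the two prices are equal, nothing moves. Otherwise, assume that $\Delta=\lambda^{(2)}-\lambda^{(1)}>0$. Each unchanged allocation increases by $s_i\Delta$, with $s_i\in[1,\kappa]$. Let $S=\sum_{i\le m}s_i$ and $z_l=x_n^{(l)}-\lambda^{(l)}$ for $l=1,2$. Then $z_1-z_2=(S+1)\Delta$, so

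$$\|x^{(2)}-x^{(1)}\|^2=(z_1-z_2)^2\,\frac{S^2+\sum_is_i^2}{(S+1)^2}.\tag{14}$$

Every demand satisfies $-1-(\kappa-1)\xi_-\le g(\xi)-\xi\le1+(\kappa-1)\xi_+$. We deduce that $z_1-z_2\le M$ by considering three cases.

- If $\lambda^{(1)}\le0\le\lambda^{(2)}$, then $z_1-z_2\le2\le M$.
- If $\lambda^{(1)}>0$, then $z_1\le1+(\kappa-1)\lambda^{(1)}$, and the budget gives $n\lambda^{(1)}-m+z_1\le|b|$. Eliminating $\lambda^{(1)}$ yields $z_1\le M-1$, while $z_2\ge-1$.
- If $\lambda^{(2)}<0$, change all signs and exchange the two problems to return to the previous case.

The fraction in (14) is at most $2$. Its sublevel sets in $[1,\kappa]^m$ are convex, so it is maximal at a vertex. If $j$ slopes equal $\kappa$ and the others equal $1$, then $S+1=X_j$ and the numerator is $X_j(X_j+\kappa-1)-n\kappa$. This proves $D_1\le\varrho M^2$, and $j=0$ gives $\varrho\ge1-1/n$.

For the converse, assume $b\ge0$ by symmetry, and fix any slopes $s_i\in[1,\kappa]$. Let $\theta=(n-2+b)/(n+\kappa-1)\ge0$ and

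$$g_i(\xi)=\xi-1+(s_i-1)(\xi-\theta)_+,\qquad g_n^{(1)}(\xi)=\kappa\xi+1,\qquad g_n^{(2)}(\xi)=\xi-1.\tag{15}$$

These demands are admissible. The prices are $\theta$ and $\theta+M/(S+1)$, so $z_1-z_2=M$. ∎

For $\|b\|\le n$, the worst case is thus of order $\min\{n,\kappa\}^2$ with one resource, and of order $\kappa\min\{n,\kappa\}$ with two or more.

### D. Tightness of earlier bounds

We now return to the conjecture (2). Define

$$A(\kappa)=\kappa^3+(1-2\|b\|)\kappa^2+1+2\|b\|+\frac1\kappa,\qquad c_*=\inf_{\kappa>1}\frac{A(\kappa)}{\kappa^3}.$$

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\|b\|\le1$.

1. In every dimension, $D_1\le(\kappa+1)^2-A(\kappa)/(n+\kappa)$.
2. For $d\ge2$, there is a $c_2$ such that (2) holds for all $n\ge2$ and $\kappa>1$ if and only if $c_1\le c_*$.
3. For $d=1$, (2) holds with $c_1=c_2=1$.

*Proof.* Let $U=K^2/((n+1/\kappa)(n+\kappa-1))$ be the upper bound in (13). Expanding gives

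$$(\kappa+1)^2-U=\frac{nA(\kappa)+A_0}{(n+1/\kappa)(n+\kappa-1)},\qquad A_0=\frac{(\kappa+1)^2(\kappa-1)}\kappa-(\kappa-1)^2\|b\|^2.$$

Here $A(\kappa)>0$, $A_0\ge0$, and the denominator is at most $n(n+\kappa)$. This proves the first claim, and the sufficiency in the second with $c_2=0$.

For fixed $\kappa$, the two sides of (13) differ by $O(n^{-2})$. Hence, for $d\ge2$,

$$D_1=(\kappa+1)^2-A(\kappa)/n+O(n^{-2}).$$

So (2) forces $c_1\kappa^3\le A(\kappa)$, whatever the value of $c_2$.

For the third claim, put

$$N=n+\kappa,\qquad E=\kappa^2-3-\frac1\kappa,\qquad W=(\kappa+1)^2-\frac{\kappa^3}{N+1}\ge2\kappa+1.$$

Since $A(\kappa)\ge\kappa^3-E$, we have $U\le W+E/N$. This settles the case $E\le0$.

If $E>0$, let $\epsilon=\frac34(\kappa-1)-1/\kappa$. The identity $\epsilon(2\kappa+1)-E=\frac14(2\kappa-1)(\kappa-1)$ shows that $\epsilon>0$ and $\epsilon W\ge E$. Maximizing over real $X_j$ in Theorem 3 gives $\varrho\le1+(\kappa-1)^2/(4n\kappa)$, so

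$$\Big(n+\frac1\kappa\Big)\varrho\le n+\frac1\kappa+\frac{\kappa-1}4=N-1-\epsilon.$$

Therefore $D_1=U(n+1/\kappa)\varrho/(N-1)\le(1-\epsilon/N)(W+E/N)\le W$. ∎

We have $c_*=1$ for $\|b\|\le1/2$, and $c_*<1$ for $1/2<\|b\|\le1$. At the budget $\|b\|=1$ used in [1],

$$c_*=\min_{0\le z\le1}(1-z+3z^3+z^4)\approx0.7886.$$

For a concrete counterexample to $c_1=c_2=1$, take $d=2$, $n=10$, $\kappa=5$ and $\|b\|=1$. Then (13) gives $D_1>28.6$, whereas the right side of (2) is $28.1875$.

We can also tell how far the convergence results of [1] can be improved through their additive term. There, $d=1$, and each event is a replacement with probability $p_R$, or an RCD update on the complete graph with probability $p_U=1-p_R$. Replacements leave the estimates unchanged. With $C^k$ the squared distance to the minimizer after $k$ events, Theorems 1 and 2 of [1] have the form

$$\mathbb E[C^{k+1}]\le\Big(2-p_U\Big(1+\frac1{(n-1)\kappa}\Big)\Big)\mathbb E[C^k]+\Gamma.\tag{16}$$

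Their term $\Gamma$ is $O(p_Rn\kappa)$ for general costs and $O(p_R\kappa^6)$ for quadratic costs.

**Corollary 2.** In this setting, both for general and for quadratic costs, the smallest $\Gamma$ for which (16) always holds satisfies

$$(1-1/n)\,p_RM^2\le\Gamma\le4p_RM^2.$$

*Proof.* An update multiplies $\mathbb E[C^k]$ by at most $1-1/((n-1)\kappa)$ [1, Proposition 1]. A replacement gives $C^{k+1}\le2C^k+2D_1$. Hence $\Gamma=2p_RD_1\le4p_RM^2$ is valid.

Conversely, assume $b\ge0$ and start at the minimizer, with all demands equal to $\xi-1$. Let the incoming demand be $\kappa\xi+1$. Whichever agent is replaced, this is (15) in reverse order with all $s_i=1$. Thus $C^0=0$ and $\mathbb E[C^1]\ge p_R(1-1/n)M^2$. ∎

The lower bound uses neither the update rule nor the contraction factor in (16).

## IV. Mean displacement in open system

To bound $\bar D$, we use the optimal value of the dual problem as a potential. We first control how much this value drops when a random agent is removed. The bound in terms of $d$ below is modelled on the classical fact that least-squares leverage scores sum to the rank.

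**Proposition 4.** Let $\phi_1,\dots,\phi_n:\mathbb R^d\to[0,\infty)$ be $1$-strongly convex and $\kappa$-smooth. Let $V=\min\sum_j\phi_j$ and $V_{-i}=\min\sum_{j\ne i}\phi_j$. Then

$$\sum_{i=1}^n(V-V_{-i})\le V\min\Big\{n,\ 2d+2,\ 1+\frac\kappa{n-1}\Big\}.$$

*Proof.* Let $\lambda$ and $\lambda^{-i}$ be the corresponding minimizers, and put $x_i=\nabla\phi_i(\lambda)$ and $\epsilon_i=V-V_{-i}$. We have $0\le\epsilon_i\le V$, which gives the first bound and lets us assume $V>0$.

Nonnegativity and smoothness imply $\|x_i\|^2\le2\kappa\phi_i(\lambda)$. The function $\sum_{j\ne i}\phi_j$ is $(n-1)$-strongly convex and has gradient $-x_i$ at $\lambda$. Hence

$$\epsilon_i\le\phi_i(\lambda)+\frac{\|x_i\|^2}{2(n-1)}\le\Big(1+\frac\kappa{n-1}\Big)\phi_i(\lambda),$$

and summing gives the third bound.

For the second bound, consider the $n\times n$ matrix

$$L_{ij}=\phi_j(\lambda)+\langle x_j,\lambda^{-i}-\lambda\rangle.$$

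Its rank is at most $d+1$, and each row sums to $V$ because $\sum_jx_j=0$. Convexity and nonnegativity give $(L_{ij})_+\le\phi_j(\lambda^{-i})$, so $\sum_{j\ne i}(L_{ij})_+\le V_{-i}$.

Let $N_i=\sum_{j\ne i}(L_{ij})_-$. It follows that $L_{ii}\ge\epsilon_i+N_i\ge0$, and that row $i$ has $\ell_1$ norm $V+2N_i$. Divide each row by this norm. The resulting matrix has at most $d+1$ nonzero eigenvalues, all of modulus at most one, so its trace is at most $d+1$. Its diagonal entries are at least

$$\frac{\epsilon_i+N_i}{V+2N_i}\ge\frac{\epsilon_i}{2V}.$$

Thus $\sum_i\epsilon_i\le2(d+1)V$. ∎

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\nu=1+\|b\|/n$. Then

$$\bar D\le4\nu^2\kappa\min\Big\{n,\ 2d+2,\ 1+\frac\kappa{n-1}\Big\}.\tag{17}$$

Moreover, there is an absolute constant $c_0>0$ such that, if $\kappa\ge2$ and either $d\ge2$ or $n\ge\kappa$,

$$\bar D\ge c_0\,\nu^2\kappa\min\Big\{n,\ d,\ 1+\frac\kappa n\Big\}.\tag{18}$$

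*Proof.* We prove (17) here and (18) in the Appendix.

Replacing each demand $g$ by $\xi\mapsto(g(\nu\xi)-b/n)/\nu$ gives an admissible instance with zero budget and divides all displacements by $\nu$. We may thus assume $b=0$.

Let $\phi_i=f_i^*+1/2$. Then $\phi_i(0)=1/2$ and $\phi_i(\xi)\ge\frac12\|\xi+\mu_i\|^2\ge0$. The price $\lambda$ minimizes $\sum_i\phi_i$, and $0\le V\le n/2$.

Suppose that agent $i$ is replaced, and mark the new quantities with a prime. Define $z_i=0$ and $z_j=\nabla\phi_j(\lambda^{-i})$ for $j\ne i$. Convexity and smoothness give

$$\phi_j(\lambda)-\phi_j(\lambda^{-i})-\langle z_j,\lambda-\lambda^{-i}\rangle\ge\frac{\|x_j-z_j\|^2}{2\kappa}\quad(j\ne i),\qquad\phi_i(\lambda)\ge\frac{\|x_i\|^2}{2\kappa}.$$

As $\sum_jz_j=0$, summing yields $\|x-z\|^2\le2\kappa(V-V_{-i})$. Neither $z$ nor $V_{-i}$ depends on the cost of agent $i$, so likewise $\|x'-z\|^2\le2\kappa(V'-V_{-i})$. Therefore

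$$\|x'-x\|^2\le4\kappa(V'-V)+8\kappa(V-V_{-i}).$$

Over time, the first term telescopes to at most $2\kappa n$. Since $i$ is uniform given the past, Proposition 4 and $V\le n/2$ bound the conditional expectation of the second term by the right side of (17). ∎

Suppose that $\|b\|\le n$ and $\kappa\geq2$. For $n\ge\kappa$, one squared jump can be of order $\kappa^2$, but the largest long-run mean is only of order $\kappa$. Charging every replacement its worst case, as in [1], [4], then loses a factor of order $\kappa$, even if the exact value $D_1$ is used.

In contrast, for $d\ge n$ and $\kappa\ge n^2$, replacing one random agent at a time can sustain a mean squared jump of order $n\kappa$. By Theorem 1, this is the order obtained by replacing all agents at once.

## V. Conclusion

For at least three agents with equal weights, we have determined the exact worst-case effect of one replacement on the optimal allocation. For $\|b\|\le1$, the conjecture of [1] follows, with the best constant $c_1$ when $d\ge2$. We have also shown that the mean effect of random replacements follows a different law, which depends on the number of resources.

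Three cases are not determined by our results:

- For $n=2$, $d\ge2$ and $\|b\|<1/2$, we have two-sided bounds on $D_1$ but not its exact value.
- For $q\ge2$, Theorem 1 gives only an upper bound when $d=1$, or when $d=2$ and $q$ is odd.
- The order of $\bar D$ remains open for $d=1$ and $n<\kappa$.

Extending the exact formulas to the unequal weights of [4] is another natural question.

## Appendix

We prove the lower bound (18). Throughout, $\kappa\ge2$, so that $r\ge\kappa/4\ge1/2$. All constructions have $b=0$ and demands $g_i=\nabla\phi_i$, where

$$\phi_i(\xi)=\tfrac12\|\xi-e_0\|^2+\psi_i(\xi),$$

and $\psi_i$ is convex, nonnegative and $2r$-smooth, with $\psi_i(0)=0$. These demands are admissible, with $g_i(0)=-e_0$.

For a general budget, use the demands $\xi\mapsto b/n+\nu g_i(\xi/\nu)$. They still equal $-e_0$ at the origin, and they multiply all displacements by $\nu$. It therefore suffices to treat $b=0$. We write $\xi_j=\langle\xi,e_j\rangle$ for the coordinates of a price.

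### A. One resource and $n\ge\kappa$

Independently for every initial or incoming agent, take $\psi_i(\xi)=r\xi^2$ with probability $1/(4\kappa)$, and $\psi_i=0$ otherwise.

At a replacement of agent $i$, let $J$ be the number of other agents with $\psi_j\ne0$, and let $Y=n+(\kappa-1)J$. By Markov's inequality, $Y\le2n$ with probability at least $3/4$. Hence, with probability at least $1/(8\kappa)$, we have $Y\le2n$ and $\psi_i$ changes from $0$ to $r\xi^2$. In that event, $x_i$ increases by

$$\frac{\kappa n}{Y+\kappa-1}-\frac nY=(\kappa-1)\,\frac{Y-1}Y\,\frac n{Y+\kappa-1}\ge\frac{\kappa-1}6.$$

Thus $\bar D\ge(\kappa-1)^2/(288\kappa)$, which proves (18) for $d=1$ and $n\ge\kappa$.

### B. A bound of order $\kappa$ for $d\ge2$

Let $h=1/\sqrt2$. Give every initial or incoming agent an independent uniform sign $\sigma_i$, and take $\psi_i(\xi)=\frac12(h\xi_0+\sigma_i\sqrt r\,\xi_1)^2$. With $\bar\sigma$ the mean of the current signs, the constraint $\sum_ig_i(\lambda)=0$ gives

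$$\langle x_i,e_1\rangle=h\sqrt r\,\lambda_0(\sigma_i-\bar\sigma),\qquad\lambda_0=\Big(1+h^2-\frac{h^2r\bar\sigma^2}{1+r}\Big)^{-1}\ge\frac23.$$

A replacement flips $\sigma_i$ with probability $1/2$. The old and new values of $\sigma_i-\bar\sigma$ then have a nonpositive product and differ by $2-2/n\ge1$. Hence $x_i$ moves by at least $\frac23h\sqrt r$, and

$$\bar D\ge r/9.\tag{19}$$

### C. The general bound for $d\ge2$

Let $\varepsilon=1/200$ and $p=\min\{d-1,\,n,\,\lfloor\varepsilon^2r/n\rfloor\}$. If $p\le1$, then $\min\{n,d,1+\kappa/n\}$ is bounded by an absolute constant, and (19) suffices. Assume now that $p\ge2$. Then this minimum is at most an absolute constant times $p$, so it is enough to prove

$$\bar D\ge\varepsilon^4pr/1024.\tag{20}$$

*The rule.* Let $h=\varepsilon\sqrt n$. Labels $i>p$ always have $\psi_i=0$. Whenever a label $i\le p$ is drawn, an independent fair coin gives the incoming agent one of two types.

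- A *wall* has $\psi_i(\xi)=\frac r2\xi_i^2$.
- A *pusher* has $\psi_i(\xi)=\frac12\langle a_i,\xi\rangle_+^2$, where $a_i=he_0-\varepsilon\sqrt{r/p}\,\sum_{j\in G_i}e_j$. Here $G_i$ is the set of other labels that are walls when the pusher arrives, and it remains fixed afterwards.

Both types are admissible, since $\|a_i\|^2\le\varepsilon^2(n+r)\le2r$. The idea is that a new pusher is blocked by the walls and must take a large allocation. Older pushers contribute little to the dual value, because some of their walls have since been replaced.

We index the labels and coins by all integers, which makes the process stationary. Its state at time zero serves as the initial condition. Fix a step at which a label $i\le p$ is drawn, and condition on the entire sequence of labels. Primes refer to the state just after this step.

*The dual value is small.* Rank the labels $1,\dots,p$ by their latest replacement, the most recent having rank $1$. Let $N_l$ count the labels of rank smaller than $l$ that were walls when the agent of rank $l$ arrived and are now pushers. Each label of smaller rank has been replaced in between, so its two types come from different coins. Hence $N_l$ is binomial with parameters $l-1$ and $1/4$, and Hoeffding's inequality gives

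$$\mathbb P\big(N_l\le(l-1)/8\big)\le e^{-(l-1)/32}.$$

We bound $V'=\min\sum_j\phi_j$ by evaluating the sum at

$$\xi=e_0+\frac h\varepsilon\sqrt{\frac pr}\sum_{j\text{ pusher}}\frac8{\operatorname{rank}(j)}\,e_j.$$

Since $np\le\varepsilon^2r$, we have $n\|\xi-e_0\|^2\le64h^2\pi^2/6\le106h^2$. Every wall has $\psi_j(\xi)=0$. A pusher $j$ of rank $l$ always has $\langle a_j,\xi\rangle\le h$, and it has $\langle a_j,\xi\rangle\le0$ if $N_l>(l-1)/8$. Therefore

$$\mathbb E[2V']\le106h^2+h^2\sum_{l\ge1}e^{-(l-1)/32}\le144h^2.$$

By Markov's inequality, $\sqrt{2V'}\le48h$ with probability at least $15/16$.

*The jump is large.* With probability at least $1/8$, label $i$ was a wall, becomes a pusher, and has $|G_i|\ge(p-1)/2\ge p/4$. So with probability at least $1/16$, these properties hold together with $\sqrt{2V'}\le48h$. We work on this event.

Every label in $G_i$ is currently a wall, so

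$$n(\lambda_0'-1)^2\le2V',\qquad r\sum_{j\in G_i}(\lambda_j')^2\le2V'.$$

By Cauchy–Schwarz,

$$\gamma:=\langle a_i,\lambda'\rangle\ge h(1-48\varepsilon)-48\varepsilon h\ge h/2.$$

Moreover, $\|a_i\|\ge\varepsilon\sqrt r/2$, $a_i\perp e_i$, and

$$x_i'-x_i=(\lambda'-\lambda)+\gamma a_i-r\lambda_ie_i.$$

It follows that $\|x'-x\|\ge\gamma\|a_i\|-\|\lambda'-\lambda\|$. Applying (4) to any unchanged agent gives $\|\lambda'-\lambda\|\le\|x'-x\|$. Consequently,

$$\|x'-x\|^2\ge\frac{\gamma^2\|a_i\|^2}4\ge\frac{\varepsilon^4nr}{64}.$$

A label $i\le p$ is drawn with probability $p/n$, and the event above then has probability at least $1/16$. This gives (20) and completes the proof of Theorem 4. ∎
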